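# Key Length in Linear Demand-Private Coded Caching and the Exact Key-Free Trade-off for Two Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demand-private coded caching relies on secret keys and on a header that tells the users how to decode. We ask how long these must be when placement, delivery and decoding are linear. We use the model of Kamath, Ravi and Dey, in which the files are uniform and unknown to the users. For $N$ files, $K$ users, cache size $M$ and keys that take at most $s\le N$ values each, we show that the optimal rate is
$$(1-M/N)\min\{N,\,K,\,N^2/(sM)\}$$
up to a factor $O(\log 2s)$. The factor is a constant if the header is *coalition-safe*, that is, if it hides each demand even when the other users pool their keys and demands. For such headers we also find the exact rate for large caches when $s$ divides $N$. Finally, we characterize the exact trade-off of key-free linear schemes for two files and any number of users. For $N=K=2$, it meets the unrestricted private trade-off at exactly one interior point. That point is attained with three-bit files and with no key, header or randomness.

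## I. Introduction

Maddah-Ali and Niesen [1] showed that a server with $N$ files can serve any number $K$ of users, each caching $M$ files' worth of data, at rate at most $N/M-1$. Each transmitted packet is a sum that is useful to many users. To cancel the unwanted terms, a user has to be told what the other users requested.

Demand privacy forbids this disclosure. Wan and Caire [3] and Kamath [4] obtained private schemes by hiding the real users among $NK$ virtual users. Kamath, Ravi and Dey [2] refined this reduction, proved order optimality, and found the exact trade-off for $N=K=2$. Their model makes two small resources explicit: a key for each user, and an auxiliary transmission, which we call the *header*. Their general reduction uses keys with $N$ values, one for each virtual user in a stack. Their scheme of rate $\min\{N,K\}(1-M/N)$ uses keys with $K$ values when $N>K$. In this paper, we determine how far these resources can be reduced in linear schemes.

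Later work has treated keys and headers as free. The exact private trade-off is known for two users [5], for small caches when $N\le K$ and in further two-file cases [6], and for large caches [7]. Subpacketization of linear private schemes was studied in [8]. We are not aware of an earlier trade-off between rate and key length or header length in this model.

Stronger models give the users the library or the composition of the broadcast [9], [10]. There, a publicly known placement forces the server to make the whole library decodable [10]. We will see that this is not so in the model of [2].

Write $\mu=M/N$ and $m=\min\{N,K\}$. Our contributions, all for linear schemes, are the following.

1. In Theorem 2, we achieve the rate $m(1-\mu)$ of [2] with no key and no header.

2. In Theorem 3, we show that schemes with $s$-valued keys and a coalition-safe header need rate at least $(1-\mu)\frac Ns\left(1-(1-\frac sN)^K\right)$. This is exact for large caches when $s$ divides $N$. For arbitrary headers, the cut-set bound $R=1-\mu$ cannot be met at any $M<N$ with fewer than $N$ key values. For that purpose, the stack of $N$ virtual users in [2] cannot be shortened at all.

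3. In Theorem 4, we bound the header length of every linear scheme, private or not, and the key entropy of every private one. When $m\mu$ exceeds a suitable multiple of $\log N$, a rate $O(N/M-1)$ requires $K\log N-O(K)$ bits of each. So the header must be almost as long as the demand vector.

4. In Theorem 5, we determine the optimal rate for all $N,K,M$ and $s\le N$ within a factor $O(\log 2s)$, and within a constant factor for coalition-safe headers.

5. In Theorem 6, we give the exact key-free trade-off for $N=2$ and every $K$. For $N=K=2$, the one-bit key of [2] can be dropped without loss if and only if $M\in\{0,2/3,2\}$.

Section II contains the definitions, and Section III contains the results and their proofs.

## II. Problem formulation and definitions

Let $N,K\ge2$ and $[n]=\{1,\dots,n\}$. Logarithms are to base 2. The files $W_1,\dots,W_N$ are independent and uniform on $\mathbb F_q^F$. The demand vector $\bar D=(D_1,\dots,D_K)$ is uniform on $[N]^K$. User $k$ shares a key $S_k$ with the server, and the keys $\bar S=(S_1,\dots,S_K)$ may be correlated. The server also has private randomness $P$ and a vector $Q$ of uniform noise symbols. The variables $\bar W,Q,\bar D,\bar S,P$ are independent. A subscript $\tilde k$ denotes all components except the $k$-th.

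**Linear scheme:** A linear scheme with memory $M$ and rate $R$ consists of the following.

*Cache encoding:* User $k$ stores $Z_k=(C_k,S_k)$. Here $C_k$ is a linear function of $(\bar W,Q)$ with at most $MF$ symbols, and its matrix is determined by $S_k$.

*Broadcast encoding:* The server sends $X=(X',J)$. The header $J$ is a function of $(\bar D,\bar S,P)$ with values in a finite set $\mathcal J$. The payload $X'$ is a linear function of $(\bar W,Q)$ of a fixed length at most $RF$, and its matrix is determined by $(\bar D,\bar S,P)$.

*Decoding:* For some matrices $\Phi_k(\cdot)$ and $\Psi_k(\cdot)$,
$$W_{D_k}=\Phi_k(D_k,S_k,J)\,C_k+\Psi_k(D_k,S_k,J)\,X'. \tag{1}$$

As in [2], the scheme is *private* if
$$I(\bar D_{\tilde k};Z_k,X,D_k)=0\quad\text{for all }k. \tag{2}$$
In a private scheme, the law of $X$ given $\bar D=d$ depends only on $d_1$, and also only on $d_2$. Hence
$$J\text{ is independent of }\bar D. \tag{3}$$

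**Definition 1.** The header is *coalition-safe* if $I(D_k;J,\bar S_{\tilde k},\bar D_{\tilde k})=0$ for all $k$.

This holds for the virtual-user schemes of [2], [4], and for any scheme that is private against $K-1$ colluding users. It follows from (2) when $K=2$, and from (3) when the keys are constant.

Let $R_s(M)$ be the infimum, over all $q$ and $F$, of the rates of private linear schemes in which every key takes at most $s$ values. Let $R_s^{c}(M)$ be the same infimum over schemes with a coalition-safe header. Then $R_s\le R_s^c$, with equality if $K=2$ or $s=1$. A scheme with $s=1$ is called *key-free*. Our constructions take $M$ rational, and other values follow by approximation from below.

We will compare with the following known result.

**Theorem 1** ([2, Theorem 5]). *For $N=K=2$, and with no restriction to linear schemes, $(M,R)$ is achievable with demand privacy if and only if*
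$$2M+R\ge2,\qquad 3M+3R\ge5,\qquad M+2R\ge2 .$$

The schemes used for this in [2] are linear and have one-bit keys.

**Remark 1.** Some restriction such as (1) is necessary for our question. With arbitrary encoders and decoders, the header can be moved into the payload and the key into the cache, at a cost that vanishes as $F\to\infty$. For the same reason, any random choice of the cache matrix is counted as part of the key.

## III. Results

We first remove the keys from [2, Theorem 2]. We use polynomial interpolation to store values under indices without revealing the indices. This is known in cryptography as an oblivious key-value store [11].

**Theorem 2.** *The rate $m(1-\mu)$ is achieved by a private linear scheme with no key, no header and no server randomness.*

*Proof:* Every user caches the same fraction $\mu$ of each file. Fix distinct elements $\theta_1,\dots,\theta_N\in\mathbb F_q$. By any fixed rule, the server extends the set of requested files to a set of exactly $m$ files. It sends the coefficients of the vector-valued polynomial $f$ of degree less than $m$ such that $f(\theta_n)$ is the uncached part of $W_n$ for each of these files. User $k$ evaluates $f(\theta_{D_k})$.

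Interpolation is a linear bijection. So for every demand vector, the payload is uniform and independent of the cache. This gives (2). ∎

Our lower bounds rest on two lemmas. We measure entropy in files, writing $h(\cdot)=H(\cdot)/(F\log q)$. Let $C_{k,\sigma}$ be the content of cache $k$ under the key value $\sigma$. Define the *signal*
$$Y^j_{k,\sigma,n}=W_n-\Phi_k(n,\sigma,j)\,C_{k,\sigma}.$$
This is a function of $(\bar W,Q)$, and together with $C_{k,\sigma}$ it determines $W_n$. Whenever we apply $h$ to signals, their indices are held fixed.

**Lemma 1.** *If the event $(\bar D,\bar S,J)=(d,\bar\sigma,j)$ has positive probability, then*
$$h\big(Y^j_{1,\sigma_1,d_1},\dots,Y^j_{K,\sigma_K,d_K}\big)\le R .$$

*Proof:* The event is independent of $(\bar W,Q)$. On this event, (1) shows that each of these signals is a fixed function of $X'$. ∎

**Lemma 2.** *Let $C$ and $U$ be functions of $(\bar W,Q)$, and let $W_{<n}=(W_1,\dots,W_{n-1})$. Put*
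$$\alpha(n)=h(W_n\mid C,W_{<n}),\qquad \beta(n)=\alpha(n)-h(W_n\mid C,U,W_{<n}).$$
*Then $0\le\beta(n)\le\alpha(n)\le1$, and*
$$\sum_n(1-\alpha(n))\le h(C),\qquad \sum_n\beta(n)\le h(U).$$
*If $(C,Y)$ determines $W_n$, then $h(Y\mid U)\ge\alpha(n)-\beta(n)$.*

*Proof:* By the chain rule, the two sums are $I(\bar W;C)$ and $I(\bar W;U\mid C)$, measured in files. Also,
$$h(Y\mid U)\ge h(Y\mid C,U,W_{<n})\ge h(W_n\mid C,U,W_{<n}).\qquad∎$$

We now give the exact rate for large caches.

**Theorem 3.** *Let $1\le s\le N$ and $g=\frac Ns\left(1-(1-\frac sN)^K\right)$. For all $M\in[0,N]$,*
$$R_s^c(M)\ge g(1-\mu)\qquad\text{and}\qquad R_s(M)\ge\Big(2-\frac sN\Big)(1-\mu).$$
*If $s$ divides $N$, then*
$$R_s^c(M)=g(1-\mu)\qquad\text{for}\quad 1-\frac1{g+K(s-1)}\le\mu\le1 .$$

The following example illustrates the construction for $s=1$.

**Example 1.** Let $N=K=2$, with three-bit files $A=(A_0,A_1,A_2)$ and $B=(B_0,B_1,B_2)$. User 1 stores $(A_2,B_1)$ and user 2 stores $(A_1,B_2)$. Put $V_1=A_1\oplus B_1$ and $V_2=A_2\oplus B_2$. The server sends three bits as follows.

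| Demands | $X_1$ | $X_2$ | $X_3$ |
|---|---|---|---|
| $(A,A)$ | $A_0$ | $A_0\oplus V_1\oplus V_2$ | $V_1$ |
| $(A,B)$ | $A_0$ | $B_0$ | $V_1$ |
| $(B,A)$ | $A_0$ | $B_0$ | $A_0\oplus B_0\oplus V_2$ |
| $(B,B)$ | $B_0\oplus V_1\oplus V_2$ | $B_0$ | $V_1$ |

Each user needs two of $A_0,B_0,V_1,V_2$. Whenever one of these is needed, it equals $X_1$, $X_2$, $X_3$ or $X_1\oplus X_2\oplus X_3$, respectively. So a user decodes without knowing the other demand. Under every demand vector, the five bits that a user sees are independent and uniform, so the scheme is private.

The pair $(M,R)=(2/3,1)$ is optimal by Theorem 1. It was first achieved in [8], with one-bit keys and a header.

*Proof of Theorem 3:*

<u>Converse:</u> Let $\Xi_k=(J,S_1,D_1,\dots,S_k,D_k)$. For a value $\xi$ of $\Xi_k$, let $U(\xi)$ be the tuple of the corresponding signals of users $1,\dots,k$. Let $r_k$ be the average of $h(U(\xi))$ under the law of $\Xi_k$. Then $r_0=0$, and $r_k\le R$ by Lemma 1.

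Fix a value $\xi$ of $\Xi_{k-1}$. Apply Lemma 2 with $C=C_{k,\sigma}$ and $U=U(\xi)$ to obtain $\alpha_\sigma$ and $\beta_\sigma$. Note that $\alpha_\sigma$ does not depend on $\xi$. If the header is coalition-safe, then $D_k$ is uniform given $\xi$, so
$$\Pr(S_k=\sigma,D_k=n\mid\xi)\le1/N .$$
It follows that
$$\mathbb E[\beta_{S_k}(D_k)\mid\xi]\le\frac1N\sum_{\sigma,n}\beta_\sigma(n)\le\frac sN\,h(U(\xi)).$$
Unconditionally, $D_k$ is uniform and independent of $S_k$, so $\mathbb E\,\alpha_{S_k}(D_k)\ge1-\mu$. The last assertion of Lemma 2 now gives
$$r_k\ge(1-\mu)+\Big(1-\frac sN\Big)r_{k-1}. \tag{4}$$
Hence $R\ge(1-\mu)\sum_{i=0}^{K-1}(1-s/N)^i=g(1-\mu)$.

In any private scheme, $D_1$ is independent of $\Xi_0$ by (3), and $D_2$ is independent of $\Xi_1$ by (2). So (4) holds for $k=1,2$, which gives the bound on $R_s$.

<u>Cache encoding:</u> Let $\nu=N/s$. Index the files by pairs $(b,i)\in\mathbb Z_s\times[\nu]$, and write $D_k=(b_k,i_k)$. The keys are independent and uniform on $\mathbb Z_s$.

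For $x\in[\nu]^K$, let $T_i(x)=\{k:x_k=i\}$. File $(b,i)$ has one segment for each $x$ with $T=T_i(x)\neq\emptyset$. The segment consists of $1+|T|(s-1)$ symbols: a symbol $z$, and symbols $z_{k,\sigma}$ for $k\in T$ and $\sigma\ne0$. Set $z_{k,0}=0$. For each $k\in T$, the linear forms
$$\{z+z_{k,\sigma}:\sigma\in\mathbb Z_s\}\ \cup\ \{z_{l,\sigma}:l\in T\setminus\{k\},\ \sigma\ne0\}$$
are a basis of the segment. User $k\in T$ stores all of them except its *missing symbol* $z+z_{k,S_k}$. A user outside $T$ stores the whole segment.

Let $L=\nu^K-(\nu-1)^K=g\nu^{K-1}$. Each file has
$$F=L+K(s-1)\nu^{K-1}$$
symbols, and each user misses $\nu^{K-1}$ of them. Thus $1-\mu=1/(g+K(s-1))$.

<u>Broadcast encoding:</u> Following [2], [4], the header consists of the padded values $J_k=b_k-S_k$ for $k\in[K]$. From segment $x$ of file $(b,i)$, the server forms
$$z+\sum_{l\in T_i(x)}z_{l,\,b-J_l}. \tag{5}$$
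Let $V_x$ be the sum of (5) over all files that have a segment $x$.

Fix distinct elements $\theta_x\in\mathbb F_q$, where $q\ge\nu^K$. Exactly $L$ labels $x$ satisfy $x_k=i_k$ for some $k$. The payload is the coefficient vector of the polynomial $f$ of degree less than $L$ with $f(\theta_x)=V_x$ for these labels. The rate is $L/F=g(1-\mu)$.

<u>Proof of decodability:</u> User $k$ can compute (5) from its cache unless $i=x_k$ and $b-J_k=S_k$, that is, unless $(b,i)=(b_k,x_k)$. In that case, (5) is its missing symbol plus cached symbols. So $V_x$ equals the missing symbol of segment $x$ of file $(b_k,x_k)$, plus a combination of cached symbols determined by $(J,S_k)$. By evaluating $f(\theta_x)$ for all $x$ with $x_k=i_k$, the user recovers its file.

<u>Proof of privacy:</u> Fix $(\bar D,\bar S)$. Different $V_x$ involve different missing symbols of user $k$. So $C_k$ and the $V_x$ are jointly uniform, and therefore $(C_k,X')$ is uniform. Thus $(C_k,X')$ is independent of $(\bar D,\bar S)$. Each $J_l$ is padded by its own key. Hence $(J,S_k,D_k)$ is independent of $\bar D_{\tilde k}$, and the header is coalition-safe. This proves (2).

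For larger $M$, append to every file a part that all users cache. ∎

For $s=N$, this construction recovers the large-cache point $R=1/(NK-K+1)$ of [5]. For $s=1$, it gives the exact key-free trade-off at all rates $R\le1$.

Smaller caches need a stronger converse. The next lemma says that, apart from $O(R)$ files, information of size $R$ helps an average cache with only $O(\mu R)$ of the files in a fixed large set.

**Lemma 3.** *Let $0<\mu\le1/16$. Let $(C_v)_{v\in\mathcal V}$ be a finite family of functions of $(\bar W,Q)$ with $h(C_v)\le M$. There are sets $G_v\subseteq[N]$ with $|G_v|\ge N/2$, depending only on this family, with the following property.*

*Suppose that $(C_v,Y_{v,n})$ determines $W_n$ for all $v,n$, and that $h(U)\le R$. Put*
$$L_v=\{n\in G_v:h(Y_{v,n}\mid U)<1/4\}.$$
*Then there is a set $\mathcal H\subseteq[N]$, determined by these lists, such that*
$$|\mathcal H|\le3R,\qquad \sum_v|L_v\setminus\mathcal H|\le96\mu R\,|\mathcal V| .$$

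*Proof:* Let $\ell=\lfloor1/(16\mu)\rfloor\ge1/(32\mu)$. Draw $T=(v_1,\dots,v_\ell)$ uniformly from $\mathcal V^\ell$. Let $\alpha_T,\beta_T$ be given by Lemma 2 with $C=(C_{v_1},\dots,C_{v_\ell})$. Put
$$w_v(n)=\mathbb E[1-\alpha_T(n)\mid v_1=v],\qquad G_v=\{n:w_v(n)\le1/8\}.$$
Since $\sum_nw_v(n)\le\ell M\le N/16$, we have $|G_v|\ge N/2$.

Let $p_n$ be the fraction of $v\in\mathcal V$ with $n\in L_v$. Fix $n$ with $p_n>0$, and let $y=\min\{p_n,1/\ell\}$. Mark each position $i$ with $n\in L_{v_i}$ independently with probability $y/p_n$. Overall, the $\ell$ positions are marked independently, each with probability $y$.

If some position is marked, Lemma 2 gives $\beta_T(n)\ge\alpha_T(n)-1/4$. So in all cases,
$$\beta_T(n)\ge\tfrac34\,\mathbf 1\{\text{some position is marked}\}-\sum_{i=1}^{\ell}\mathbf 1\{i\text{ is marked}\}\,(1-\alpha_T(n)).$$
The value $\alpha_T(n)$ is symmetric in the positions, and $L_v\subseteq G_v$. So each term of the sum has mean at most $y/8$. Using $\ell y\le1$, we get
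$$\mathbb E\,\beta_T(n)\ge\tfrac34(1-e^{-\ell y})-\tfrac18\ell y\ge\Big(\tfrac34(1-e^{-1})-\tfrac18\Big)\ell y\ge\tfrac13\ell y .$$
Summing over $n$ gives $\sum_n\min\{1,\ell p_n\}\le3R$. Take $\mathcal H=\{n:p_n\ge1/\ell\}$. Then $|\mathcal H|\le3R$, and $\sum_{n\notin\mathcal H}p_n\le3R/\ell\le96\mu R$. ∎

**Theorem 4.** *Let $0<M<N$ and $0<\rho\le m/19$. Put*
$$\Lambda=K\left[\Big(1-\frac{19\rho}m\Big)\log\frac N{96\mu\rho}-\log18\right].$$
*Every linear scheme of rate $R=(1-\mu)\rho$, private or not, has $\log|\mathcal J|\ge\Lambda$. If the scheme is private, then also $H(\bar S)\ge\Lambda$.*

*Proof:* Put $\lambda=96\mu\rho$ and $\kappa=19\rho K/m\le K$. We may assume $\lambda\le N$, since otherwise $\Lambda<0$. Fix a most probable key vector $\bar\sigma$, and define
$$\Gamma=\sum_j\max_d\Pr(j\mid d,\bar\sigma),\qquad \mathcal D_j=\{d:\Pr(j\mid d,\bar\sigma)>0\}.$$
Clearly $\Gamma\le|\mathcal J|$. In a private scheme, (3) gives
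$$\Pr(j)=\Pr(j\mid d)\ge\Pr(\bar\sigma)\Pr(j\mid d,\bar\sigma),$$
so $\Gamma\le1/\Pr(\bar\sigma)\le2^{H(\bar S)}$.

For any distribution $\pi$ on $[N]^K$,
$$1=\sum_{j}\sum_d\pi(d)\Pr(j\mid d,\bar\sigma)\le\Gamma\max_j\pi(\mathcal D_j).$$
It therefore suffices to find one $\pi$ such that, for all $j$,
$$\pi(\mathcal D_j)\le18^K(\lambda/N)^{K-\kappa}=2^{-\Lambda}. \tag{6}$$
Our $\pi$ will depend only on the caches $C_{k,\sigma_k}$. Fix $j$ and write $Y_{k,n}=Y^j_{k,\sigma_k,n}$. By Lemma 1, the signals of any $d\in\mathcal D_j$ have joint entropy at most $R$.

<u>Case 1: $\mu>1/16$.</u> Let $\alpha_k$ be given by Lemma 2 for the cache of user $k$. The files with $\alpha_k(n)\ge(1-\mu)/2$ have total $\alpha_k$-weight at least $N(1-\mu)/2$. Under $\pi$, each $d_k$ is drawn independently from these files with probability proportional to $\alpha_k$.

Let $U_k=(Y_{l,d_l})_{l<k}$. Call user $k$ *cheap* if
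$$h(U_k)\le R\quad\text{and}\quad h(Y_{k,d_k}\mid U_k)<\alpha_k(d_k)/2 .$$
By Lemma 2, a demand $n$ that makes user $k$ cheap has $\alpha_k(n)<2\beta(n)$. These demands therefore have total weight at most $2R$. So given $d_1,\dots,d_{k-1}$, user $k$ is cheap with probability at most $4\rho/N\le\lambda/N$.

Let $d\in\mathcal D_j$ lie in the support of $\pi$. Every user that is not cheap adds at least $(1-\mu)/4$ to the joint entropy. So at most $4\rho\le\kappa$ users are not cheap. A union bound over the set of cheap users gives $\pi(\mathcal D_j)\le2^K(\lambda/N)^{K-\kappa}$, which implies (6).

<u>Case 2: $\mu\le1/16$.</u> Apply Lemma 3 to the $K$ caches, and let $t=\lceil4K/N\rceil\le5K/m$. Let $\mathcal E$ be the set of $d\in G_1\times\dots\times G_K$ in which no file occurs more than $t$ times. If we choose the entries of $d$ one at a time, at most $K/t\le N/4$ files are excluded at each step. So $|\mathcal E|\ge(N/4)^K$. Let $\pi$ be uniform on $\mathcal E$.

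Take $d\in\mathcal E\cap\mathcal D_j$. Start with $T_0=\emptyset$, and let $U=(Y_{k,d_k})_{k\in T_0}$. While some user $k$ has $h(Y_{k,d_k}\mid U)\ge1/4$, add that user to $T_0$ and update $U$. At the end, $h(U)\le R$ and $|T_0|\le4R$.

Let $L_k$ and $\mathcal H$ be given by Lemma 3 for this $U$. Every $k\notin T_0$ has $d_k\in L_k$. Let $T_1=\{k\notin T_0:d_k\in\mathcal H\}$. Then
$$u:=|T_0|+|T_1|\le4R+3Rt\le\kappa .$$

We now count these vectors $d$. There are at most $3^K$ pairs $(T_0,T_1)$, and at most $N^u$ choices for the demands of their users. These choices fix $U$, the lists and $\mathcal H$. Since $a\le(3/2)^a$ for all $a\ge0$, and $\sum_k|L_k\setminus\mathcal H|\le\lambda K$, the number of choices for the remaining demands is at most
$$\prod_{k\notin T_0\cup T_1}|L_k\setminus\mathcal H|\le\lambda^{K-u}(3/2)^K .$$
As $\lambda\le N$ and $u\le\kappa$, we obtain $|\mathcal E\cap\mathcal D_j|\le(9/2)^KN^\kappa\lambda^{K-\kappa}$. Dividing by $(N/4)^K$ gives (6). ∎

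**Corollary 1.** *Let $c\ge1$, $M<N$ and $m\mu\ge19c\log N$. Every linear scheme of rate at most $c(N/M-1)$ has a header of at least*
$$K\big(\log(N/c)-12\big)$$
*bits. If the scheme is private, the same bound holds for $H(\bar S)$.*

*Proof:* We may assume $N\ge96c$, since otherwise the bound is negative. Apply Theorem 4 with $\rho=c/\mu$. Then $19\rho/m\le1/\log N$, so
$$\Lambda/K\ge\log\frac N{96c}-1-\log18\ge\log\frac Nc-12.\qquad∎$$

In this regime, the $\log N$ key bits and $\log N$ header bits per user in the reduction of [2] are optimal up to an additive constant.

**Remark 2.** Theorem 4 uses privacy only through (3). So it also covers schemes whose cache matrix is hidden even from its owner, as in [7], with that matrix counted as the key.

We can now determine the order of the optimal rate. We have not optimized the constants.

**Theorem 5.** *For $0<M<N$ and $1\le s\le N$,*
$$\min\Big\{\frac m{19\log(36s)},\frac{N^2}{3456\,sM}\Big\}\le\frac{R_s(M)}{1-\mu}\le\frac{R_s^c(M)}{1-\mu}\le\min\Big\{m,\frac{2N^2}{sM}\Big\}.$$
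*For coalition-safe headers, moreover,*
$$\frac{R_s^c(M)}{1-\mu}\ge\min\Big\{\frac m{32},\frac{N^2}{1536\,sM}\Big\}.$$

*Proof:*

<u>Achievability:</u> The term $m$ is Theorem 2. For the other term, we apply the reduction of [2], [4] to blocks of files, with the subfile sizes of [12].

Partition the library into blocks indexed by $\mathbb Z_s$, each with at most $\nu=\lceil N/s\rceil\le2N/s$ files. Let $b_k$ be the block that contains $D_k$. Take independent uniform keys in $\mathbb Z_s$ and the header $J_k=b_k-S_k$. Split each file into parts indexed by the sets $T\subseteq[K]\times\mathbb Z_s$, where part $T$ has size $\mu^{|T|}(1-\mu)^{Ks-|T|}F$. User $k$ stores the parts with $(k,S_k)\in T$. These form a fraction $\mu$ of each file.

Let $E_{b,T}$ be the concatenation of the parts $T$ of the files in block $b$, padded with zeros to $\nu$ parts. For each nonempty $T$, the server sends
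$$\sum_{(k,\sigma)\in T}E_{\sigma+J_k,\;T\setminus\{(k,\sigma)\}} .$$
From the sums with $(k,S_k)\in T$, user $k$ recovers all of block $b_k$. The rate is
$$\nu\sum_{T\neq\emptyset}\mu^{|T|-1}(1-\mu)^{Ks-|T|+1}\le\frac{\nu(1-\mu)}\mu\le(1-\mu)\frac{2N^2}{sM}.$$
Everything user $k$ sees is a function of $(\bar W,J,S_k,D_k)$, which is independent of $\bar D_{\tilde k}$. The header is coalition-safe as before.

<u>Converse for arbitrary headers:</u> Write $R=(1-\mu)\rho$, and suppose that $\rho<m/(19\log(36s))$. Then
$$1-\frac{19\rho}m>\frac{\log(18s)}{\log(36s)} .$$
Since $H(\bar S)\le K\log s$, Theorem 4 gives $N/(96\mu\rho)\le36s$. This is $\rho\ge N^2/(3456\,sM)$.

<u>Converse for coalition-safe headers:</u> If $\mu>1/16$, the bound follows from Theorem 3, because
$$g\ge(1-e^{-1})\min\{K,N/s\}\quad\text{and}\quad N/s\ge N^2/(16sM).$$

Now let $\mu\le1/16$. Enlarge each key alphabet to size $s$ by adding values of probability zero. Apply Lemma 3 to all $Ks$ caches $C_{k,\sigma}$. Put the users in an independent, uniformly random order, and consider any one of the first $\lceil K/2\rceil$ positions.

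Condition on $J$ and on the identities, keys and demands of the earlier users. Let $U$ be the tuple of their signals, so that $h(U)\le R$ by Lemma 1. The next user $k$ is uniform among at least $K/2$ users, and its demand is uniform by Definition 1. Hence the conditional probability that $D_k\in L_{k,S_k}$ is at most
$$\frac1N\Big(|\mathcal H|+\frac2K\sum_{l,\sigma}|L_{l,\sigma}\setminus\mathcal H|\Big)\le\frac{3R+192s\mu R}N .$$
If $R\le N/24$ and $R\le N/(1536s\mu)$, this is at most $1/4$.

Unconditionally, $D_k\in G_{k,S_k}$ with probability at least $1/2$, since demands are independent of keys. So with probability at least $1/4$, the signal of this user adds at least $1/4$ to the joint entropy. Summing over the positions gives $R\ge K/32$. In all cases, therefore,
$$R\ge\min\Big\{\frac K{32},\frac N{24},\frac{N^2}{1536\,sM}\Big\}.\qquad∎$$

Our last result is a complete trade-off. Its converse combines the signals above with the equality of conditional distributions in [2, Lemma 1].

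**Theorem 6.** *For $N=2$, every $K\ge2$ and $0\le M\le2$, the optimal rate of key-free private linear schemes is*
$$R_1(M)=\max\Big\{2-\frac{2^K-1}{2^K-2}\,M,\ \ (1-2^{-K})(2-M)\Big\}.$$

*Proof:* The corner points are $(0,2)$, $\big(\frac{2^K-2}{2^K-1},1\big)$ and $(2,0)$. Theorems 2 and 3 achieve them without keys or headers. Running these schemes on disjoint parts of the files preserves privacy and gives the segments between the corners. The second lower bound is Theorem 3 with $s=1$. It remains to prove the first.

Fix a header value $j$ of positive probability. By (3), it has positive probability under every demand vector. Write $Y_{k,n}$ for the corresponding signals, and $\Phi_n,\Psi_n$ for the decoding matrices of user 1 when it requests file $n$.

Let the rows of $\Pi_n$ be a basis of the left kernel of $\Phi_n$, and put $O_n=\Pi_nW_n$. Since $\Phi_n$ has at most $MF$ columns, $h(O_n)\ge1-M$. By (1),
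$$O_n=\Pi_n\Psi_nX' \tag{7}$$
whenever $J=j$ and $D_1=n$.

We claim that (7) holds whenever $J=j$ and *some* user $k$ requests file $n$. The file $W_n$ is then a function of what user $k$ sees. So by (2), the pair $(X,W_n)$ has the same law as under the demand vector $(n,\dots,n)$, where (7) holds. This proves the claim.

For a prefix $p=(d_1,\dots,d_k)$, define
$$\Delta(p)=2-M-h(O_1,O_2,Y_{1,d_1},\dots,Y_{k,d_k}).$$
The claim and the argument of Lemma 1 give $\Delta(d)\ge2-M-R$ for each of the $2^K-2$ nonconstant demand vectors $d$. Since $O_1$ and $O_2$ are independent, $\Delta(\emptyset)\le M$.

The signals $Y_{k,1},Y_{k,2}$ and the cache $C_k$ together determine both files. So $h(Y_{k,1},Y_{k,2})\ge2-M$. Submodularity of entropy then gives, for every prefix $p$ of length less than $K$,
$$\Delta(p,1)+\Delta(p,2)\le\Delta(p). \tag{8}$$
By induction, the sum of $\Delta(p)$ over all prefixes of length $K-1$ is at most $M$.

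If such a prefix is nonconstant, both of its extensions are nonconstant, and we apply (8) once more. If it is constant, it has exactly one nonconstant extension $d$, and $\Delta(d)\le\Delta(p)$ by monotonicity of entropy. Therefore
$$(2^K-2)(2-M-R)\le\sum_{d\text{ nonconstant}}\Delta(d)\le M,$$
which is the first bound. ∎

**Corollary 2.** *For $N=K=2$, the key-free linear trade-off is given by $3M+2R\ge4$ and $3M+4R\ge6$. It equals the unrestricted private trade-off if and only if $M\in\{0,2/3,2\}$.*

*Proof:* Set $K=2$ in Theorem 6 and compare with Theorem 1. ∎

## IV. Conclusion

We studied how far the keys and the auxiliary transmission in [2] can be reduced in linear schemes. The keys in the scheme of rate $\min\{N,K\}(1-M/N)$ can be removed entirely, and key-free schemes can do strictly better than that rate. The keys in the virtual-user reduction cannot be removed. Meeting the cut-set bound $R=1-M/N$ at any $M<N$ needs all $N$ key values. In the regime of Corollary 1, a constant fraction of them is needed even to come within a constant factor of the rate $N/M-1$.

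Two questions remain open for headers that are not coalition-safe. We do not know whether the factor $\log(36s)$ in Theorem 5 can be removed. We also do not know whether such headers can beat the rate $g(1-\mu)$ of Theorem 3 when $K\ge3$ and $1<s<N$.

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, pp. 2856–2867, 2014.

[2] S. Kamath, J. Ravi, and B. K. Dey, "Demand-private coded caching and the exact trade-off for N=K=2," arXiv:1911.06995.

[3] K. Wan and G. Caire, "On coded caching with private demands," arXiv:1908.10821.

[4] S. Kamath, "Demand private coded caching," arXiv:1909.03324.

[5] C. Gurjarpadhye, J. Ravi, S. Kamath, B. K. Dey, and N. Karamchandani, "Fundamental limits of demand-private coded caching," arXiv:2101.07127.

[6] Q. Lu, N. Liu, W. Kang, and C. Li, "Demand private coded caching: Small cache size," arXiv:2504.18242.

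[7] Y. Xu, D. Cao, X. Chen, and Y. Xu, "Demand-private coded caching in the large-cache regime," arXiv:2612.34606.

[8] V. R. Aravind, P. Sarvepalli, and A. Thangaraj, "Subpacketization in coded caching with demand privacy," arXiv:1909.10471.

[9] Q. Yan and D. Tuninetti, "Fundamental limits of caching for demand privacy against colluding users," arXiv:2008.03642.

[10] A. Gholami, K. Wan, H. Sun, M. Ji, and G. Caire, "Coded caching with private demands and caches," arXiv:2201.11539.

[11] G. Garimella, B. Pinkas, M. Rosulek, N. Trieu, and A. Yanai, "Oblivious key-value stores and amplification for private set intersection," in *Proc. CRYPTO*, 2021.

[12] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," arXiv:1301.5848.
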